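# A Sharp Limit on the Reliability of Sensitivity Analysis for Traffic Equilibria

Claude

*Autonomous unpublished manuscript*

## Abstract

Derivatives of equilibrium flows are computed in order to forecast the effect of finite changes in the data. We determine how often they can mislead. Suppose that costs are strongly monotone with modulus one, that $k$ tolls range over the unit cube, and that the flows on the tolled links respond almost linearly, with matrix $-B$. For symmetric $A$ and $B$ with eigenvalues in $(0,1)$, we find in closed form the largest limiting fraction of the cube on which the exact derivative can be close to $-A$. The upper bound holds for variational inequalities on arbitrary closed convex sets. It is attained, to any accuracy, by planar traffic networks with $O(N)$ links, all of slope one, in which $B$ predicts every toll change of size at least $2^{-N}$ from all but a fraction $1/N$ of the base points. The data of these networks are polynomially bounded, and the conclusion survives unit errors in all free-flow times and demands. In particular, the derivative can give the wrong sign for a cross effect at 99 percent of the base points.

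**Key words.** Sensitivity Analysis, Variational Inequalities, Traffic Equilibrium, Planar Networks, Finite Perturbations.

## 1. Introduction

A planner who differentiates an equilibrium with respect to a toll wants to know what a toll of positive size will do. Qiu and Magnanti [1987] list such prediction among the purposes of sensitivity analysis, with the caution that it succeeds only to some degree. This paper asks what that degree is.

The existence and computation of derivatives are well understood. Qiu and Magnanti showed that the directional derivative solves a linear variational inequality, even when path flows are not unique. Tobin and Friesz [1988], Patriksson and Rockafellar [2003], Patriksson [2004] and Lu [2008] developed the theory for traffic networks. Wang, Shao and Wu [2026] recently studied the null set of demands at which equilibrium costs fail to be differentiable. These results do not say how far from the base point a derivative remains accurate.

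There are also worst-case examples. Englert, Franke and Olbrich [2010] showed that multicommodity equilibria can amplify small changes, and Klimm and Warode [2019] showed that a parametric equilibrium can have exponentially many linear pieces. Neither property implies that the derivative predicts badly. A large response may be predicted correctly, and the many pieces may have similar slopes or occupy a negligible set. One might therefore expect that, with well-conditioned costs and randomly chosen tolls, the derivative is accurate over a range that is inverse polynomial in the size of the network.

We show that this expectation is false, even in planar networks in which every link has slope one. We also find the exact extent of the failure in the following setting. Costs are strongly monotone, the response to $k$ tolls is nearly linear on a cube, and the two matrices being compared are symmetric. An explicit number $p(A,B)$ then bounds the probability that the derivative reports $A$ when the finite response is $B$. Planar networks of size $O(N)$ approach this bound while $B$ remains the correct prediction down to the scale $2^{-N}$. These networks are specially constructed, and we make no claim about typical road networks.

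Several ingredients come from other fields. The upper bound rests on the fact that boundary values determine the integral of a Jacobian determinant, a basic tool in the study of microstructure (Ball [1977], Müller [1999]). Ben-Tal and Nemirovski [2001] showed that a few linear inequalities can imitate a curved set to exponential accuracy. We use the tent-map expansion of the parabola, as do Yarotsky [2017] and Beach, Hildebrand and Huchette [2022]. Our encoding of equations by cyclic exchanges of flow is in the spirit of De Loera and Onn [2006]. The new points are the sharp formula and its realization in planar networks, with no exponentially accurate datum.

Section 2 formulates the problem. Section 3 proves the upper bound and analyzes the inequalities that drive the construction. Section 4 builds the networks and proves sharpness. Section 5 gives numerical examples.

## 2. Formulation

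For a toll vector $\tau\in R^k$, consider the problem

$$\mathrm{VI}(\tau):\quad\text{find } f\in P \text{ satisfying } (C(f)+E\tau)^T(f'-f)\ge 0\ \text{ for all } f'\in P,$$

where $P\subseteq R^m$ and $E\tau$ places the tolls on $k$ distinct coordinates. In a traffic network, $P$ is the polytope of link flows that meet fixed origin-destination (O-D) demands $d$, and the solutions are the Wardrop equilibria. Networks are directed, may have parallel links, and allow every path as a route.

**Assumption 2.1.** (Monotonicity condition) $P$ is nonempty, closed and convex, $C$ is continuous, and $(C(f)-C(f'))^T(f-f')\ge\|f-f'\|^2$ on $P$.

Then $\mathrm{VI}(\tau)$ has a unique solution $f(\tau)$. We call $\Phi(\tau)=-E^Tf(\tau)$ the *response map*. Throughout, $\Delta$ denotes the change in a quantity from one solution to a second, which is marked by a tilde. Adding the two variational inequalities gives

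$$\Delta\Phi^T(\Delta\tau-\Delta\Phi)\ge0. \tag{2.1}$$

Thus $\Phi$ is 1-Lipschitz, and $\nabla\Phi$ exists almost everywhere. For polyhedral $P$ and smooth $C$, the matrix $-\nabla\Phi$ gives the tolled components of the derivative of Qiu and Magnanti.

If $C$ is separable, then $\Phi$ is the gradient of a convex function, so $\nabla\Phi$ is symmetric with eigenvalues in $[0,1]$. We consider the interior of this class of matrices.

**Assumption 2.2.** (Matrix condition) $A$ and $B$ are symmetric $k\times k$ matrices with all eigenvalues in $(0,1)$.

Let $Q=[0,1]^k$. Probabilities refer to a toll vector drawn uniformly from the cube under discussion.

**Definition 2.1.** $\Phi$ has *finite response $B$ with accuracy $\eta$* if some vector $\Phi_0$ satisfies $\|\Phi(\tau)-B\tau-\Phi_0\|\le\eta$ for all $\tau\in Q$.

**Definition 2.2.** $B$ *predicts from $\tau$ down to scale $\delta_0$ with accuracy $\eta$* if

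$$\|\Phi(\tilde\tau)-\Phi(\tau)-B(\tilde\tau-\tau)\|\le\eta\|\tilde\tau-\tau\|$$

for all $\tilde\tau\in Q$ with $\|\tilde\tau-\tau\|\ge\delta_0$.

Put $\hat A=A(I-A)^{-1}$ and $\hat B=B(I-B)^{-1}$. Let $\kappa_1,\dots,\kappa_k>0$ be the eigenvalues of $\hat A^{-1}\hat B$, and define

$$p(A,B)=\frac{\det(I-B)}{\det(I-A)}\prod_{j=1}^k\min\{1,\kappa_j\}. \tag{2.2}$$

This is a continuous function of $A$ and $B$. For $k=1$ it equals $\min\{B/A,\ (1-B)/(1-A)\}$. For commuting matrices it is the product of these scalar values over a common eigenbasis.

**Example 2.1.** Let $k=1$ and $A>B$. A function whose slope alternates rapidly between $A$ and $0$ has finite response $B$ if the first slope occupies a fraction $B/A$ of each period. Alternation at scale $2^{-N}$ takes about $2^N$ pieces. The difficulty is to generate these pieces with $O(N)$ imprecise links.

**Example 2.2.** Let $A=I/2$ and $B=I/4$. Markov's inequality bounds the probability of the derivative $A$ by $1/2$. The correct value is $p(A,B)=2^{-k}$.

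Under Assumptions 2.1 and 2.2, we prove three results.

(i) If $\Phi$ has finite response $B$ with accuracy $\eta$, then $\Pr\{\|\nabla\Phi-A\|\le\eta\}\le p(A,B)+O(\eta)$.

(ii) If in addition $C$ is separable, then the average of the $k$ own-toll derivatives is concentrated within $O(k^{-1/2})$ of the correct value as $\eta\to0$.

(iii) Planar networks with $O(N)$ links of slope one attain the bound in (i) to any accuracy, while $B$ predicts down to scale $2^{-N}$ with probability at least $1-1/N$.

## 3. Description of Method

The first subsection proves (i) and (ii) from a volume identity. The same identity will later evaluate the probability in (iii). The second subsection studies a short linear system that behaves like Example 2.1.

We use three standard facts about Lipschitz maps (Evans and Gariepy [1992]). They are differentiable almost everywhere. The gradient of a Lipschitz function vanishes almost everywhere on each level set. For an injective Lipschitz map $\Psi:Q\to R^k$, the volume of $\Psi(Q)$ is $\int_Q|\det\nabla\Psi|$.

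### 3.1. An upper bound for the derivative

In this subsection $0<\eta\le1$.

**Lemma 3.1.1.** Let $\Psi:Q\to R^k$ be Lipschitz, injective, and uniformly within $O(\eta)$ of an affine map with invertible linear part $\Psi_0$. Then $\int_Q|\det\nabla\Psi|=|\det\Psi_0|+O(\eta)$, with a constant that may depend on $\Psi_0$.

**Proof.** Composing with the inverse of the affine map, we may assume $\|\Psi(\tau)-\tau\|\le\eta'=O(\eta)$. The image of $\Psi$ then lies in $[-\eta',1+\eta']^k$. For $y\in[\eta',1-\eta']^k$, the map $\tau\mapsto y+\tau-\Psi(\tau)$ sends $Q$ into itself. Brouwer's theorem shows that $y$ is in the image. Comparing volumes proves the claim. □

Diagonalize the two positive definite matrices simultaneously:

$$\hat A=\sum_j a_j\ell_j\ell_j^T,\qquad \hat B=\sum_j b_j\ell_j\ell_j^T. \tag{3.1.1}$$

The matrix $L$ with columns $\ell_j$ is invertible, and $\kappa_j=b_j/a_j$. Let $J=\{j: a_j>b_j\}$, and define

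$$Y=L^T(\tau-\Phi),\qquad G=L^{-1}\Phi,\qquad 
\Theta_j=\begin{cases}G_j,& j\in J,\\ Y_j,& j\notin J.\end{cases}$$

Write $\Theta_A$ and $\Theta_B$ for the Jacobians of $\Theta$ when $\nabla\Phi=A$ and $\nabla\Phi=B$. The relation $\Delta\Phi=A\Delta\tau$ is equivalent to $\Delta G_j=a_j\Delta Y_j$ for all $j$, and likewise for $B$. Hence

$$\det\Theta_A=\det L\,\det(I-A)\prod_{j\in J}a_j,\qquad \frac{\det\Theta_B}{\det\Theta_A}=p(A,B). \tag{3.1.2}$$

**Lemma 3.1.2.** If $\Phi$ satisfies (2.1) and has finite response $B$ with accuracy $\eta$, then $\int_Q|\det\nabla\Theta|=|\det\Theta_B|+O(\eta)$.

**Proof.** Define $\Theta'$ by exchanging $G$ and $Y$ in the definition of $\Theta$. By (2.1),

$$\Delta\Theta^T\Delta\Theta'=\Delta G^T\Delta Y\ge0.$$

Thus $\Delta\Theta+\eta\Delta\Theta'=0$ forces $\Delta\Theta=\Delta\Theta'=0$. Since $\tau=L^{-T}Y+LG$, the map $\Theta+\eta\Theta'$ is injective. It is within $O(\eta)$ of an affine map with linear part $\Theta_B$, and its Jacobian determinant differs from that of $\Theta$ by $O(\eta)$. Apply Lemma 3.1.1. □

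**Theorem 3.1.1.** Suppose Assumptions 2.1 and 2.2 hold and $\Phi$ has finite response $B$ with accuracy $\eta$. Then

$$\Pr\{\|\nabla\Phi-A\|\le\eta\}\le p(A,B)+K\eta,$$

where $K$ depends only on $A$ and $B$.

**Proof.** On the stated event, $|\det\nabla\Theta|=|\det\Theta_A|+O(\eta)$. Combine Lemma 3.1.2 with (3.1.2). □

The same method shows that one aggregate of the derivative is reliable when there are many tolls. For Gaussian inputs, Bellec and Zhang [2021] give related variance bounds.

**Corollary 3.1.1.** If in addition $C$ is separable, then for $0<s\le1$,

$$\Pr\{|\operatorname{tr}\nabla\Phi-\operatorname{tr}B|\ge ks\}\le2e^{-2ks^2}+O(\eta),$$

where the constant depends only on $k$.

**Proof.** For $|\theta|\le4$, the map $(\tau-\Phi)+e^\theta\Phi$ is injective by (2.1). Since $e^{\theta x}\le1+(e^\theta-1)x$ on $[0,1]$, Lemma 3.1.1 gives

$$\int_Qe^{\theta\operatorname{tr}\nabla\Phi}\le\det\big(I+(e^\theta-1)B\big)+O(\eta)\le e^{\theta\operatorname{tr}B+k\theta^2/8}+O(\eta).$$

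The last step uses the inequality $1+(e^\theta-1)x\le e^{\theta x+\theta^2/8}$ of Hoeffding [1963]. Apply Markov's inequality with $\theta=\pm4s$. □

### 3.2. A cascade of linear inequalities

Consider a system whose rows are equations $M_v\xi=0$ or inequalities $M_v\xi\ge0$. A *complementary pair* $(\xi,\lambda)$ consists of a solution $\xi$ and one multiplier per row, with $\lambda_v\ge0$ and $\lambda_vM_v\xi=0$ for every inequality.

The *cascade of depth $n$* has variables $r_i,x_i$ for $0\le i\le n$, and rows

$$r_i-4r_{i+1}=0,\qquad x_i-2x_{i+1}\ge0,\qquad r_i-x_i-2x_{i+1}\ge0\qquad(0\le i<n). \tag{3.2.1}$$

Call their multipliers $\chi_i,\mu_i,\nu_i$, and set $\chi_n=\mu_n=\nu_n=0$. Define

$$u=\frac{x_0}{r_0},\qquad \beta=\mu_0-\nu_0,\qquad w_i=2(\mu_{i-1}+\nu_{i-1})-\mu_i+\nu_i\quad(1\le i\le n).$$

Fix $0<\gamma\le1$. We call a complementary pair *regular* if

$$0<x_0<r_0,\qquad |w_n-2|\le\gamma,\qquad 0<w_i-w_{i+1}\le2\gamma\quad(1\le i<n).$$

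**Lemma 3.2.1.** Consider two regular pairs. Let $l$ be the least positive integer such that the closed interval between $u$ and $\tilde u$ contains a multiple of $2^{-l}$, with $l=\infty$ if there is none. Then, with absolute constants:

(a) $\Delta\beta=-4\Delta u+O\big(\max_i|\Delta w_i|+n\gamma|\Delta u|+2^{-n}+\gamma2^{-l}\big)$.

(b) If $l>n$, then $\Delta\beta=O(\max_i|\Delta w_i|)$.

**Proof.** Put $m_i=\mu_i+\nu_i$. Then $m_{n-1}=w_n/2$ and $|2m_{i-1}-w_i|\le m_i$. Backward induction gives $0<m_i\le w_{i+1}$. At least one inequality is therefore tight at every stage, so

$$x_i=r_0\,4^{-i}\,T^i(u),\qquad\text{where } T(s)=2\min\{s,1-s\}$$

and $T^i$ is the $i$th iterate.

For each $s\in[0,1]$, the point $r_i=4^{-i}$, $x_i=4^{-i}T^i(s)$ satisfies (3.2.1). Evaluate the rows at this point and add them, weighted by the multipliers. The result is

$$\psi(s)=\text{constant}+\beta s-\sum_{i=1}^n w_i4^{-i}T^i(s).$$

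Complementarity gives $\psi\ge0$ and $\psi(u)=0$.

Let $S_q=\sum_{i=1}^q4^{-i}T^i$. By induction, $S_q$ is the piecewise linear interpolant of $s(1-s)$ at the multiples of $2^{-q}$. Indeed, the preceding interpolant has error $4^{-q}$ at each new midpoint. Thus $S_q$ is concave, and its supergradients at $s\in(0,1)$ are within $2^{-q}$ of $1-2s$. Summation by parts gives

$$\psi(s)=\text{constant}+\beta s-w_nS_n(s)-\sum_{q<n}(w_q-w_{q+1})S_q(s).$$

Hence $\psi$ is convex and $0\in\partial\psi(u)$.

Between $u$ and $\tilde u$, the supergradients of $S_q$ are constant if $q<l$, and they vary by at most $2|\Delta u|+2^{1-q}$ otherwise. Every subgradient of $\psi$ at a point $s$ of this interval therefore equals

$$4(s-u)+O\big(n\gamma|\Delta u|+2^{-n}+\gamma2^{-l}\big).$$

The same holds for $\tilde\psi$, with $\tilde u$ in place of $u$.

On the other hand, $4^{-i}T^i$ has slopes $\pm2^{-i}$. The right derivatives of $\tilde\psi$ and $\psi$ at $u$ thus differ by $\Delta\beta+O(\max_i|\Delta w_i|)$. Comparing the two expressions proves (a).

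If $l>n$, then $u$ and $\tilde u$ lie in an open interval on which both functions are linear. Both derivatives vanish there, which proves (b). □

Thus $u$ and $\beta$ typically move in proportion at large scales, while at small scales only one of them moves at a time.

## 4. Perturbed solutions of planar traffic equilibrium problems

We first encode a linear system in a road system. We then choose the system from $A$ and $B$ and make the network planar. Finally, we compare its finite response with its derivative.

### 4.1. Roads that encode a linear system

Let $M$ be an integer matrix with bounded absolute row and column sums, and with at least two nonzero entries in each row. Constants in this subsection depend only on these bounds.

First replace each term $c\,\xi_i$ with $|c|\ge2$ by $\operatorname{sign}(c)$ times a sum of $|c|$ new variables, called *duplicates*. Tie each duplicate $\xi'$ to its original by the equation $\xi_i-\xi'=0$. Every row $v$ now reads $\sum_{q=1}^r\epsilon_q\xi_{i_q}$, with distinct variables and signs $\epsilon_q=\pm1$.

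Build a directed graph $H$, whose arcs we call *roads*.

- Each variable $i$ has a hub, two destinations $i^+$ and $i^-$, and an *exit road* from the hub to each destination.
- Each row $v$ has a hub, origins $o_1,\dots,o_r$, and an *access road* from each origin to the hub.
- A *chord* leads from the hub of $v$ to the hub of each variable $i_q$.

Row $v$ has $2r$ O-D pairs,

$$W_q=(o_q,\ i_q^{\epsilon_q}),\qquad W'_q=(o_{q+1},\ i_q^{-\epsilon_q}),\qquad\text{where } o_{r+1}=o_1.$$

Each pair has a unique path in $H$, consisting of three roads. If $v$ is an inequality, we *mark* its pair $W_1$. All roads other than the exits of original variables are called *auxiliary*.

Given a number $h_W$ for each O-D pair, let $z_e$ be the sum of the $h_W$ whose paths use road $e$. For slopes $s_e>0$, consider

$$\mathrm{QP}(\varepsilon):\quad\text{minimize }\sum_e\big(\tfrac12s_ez_e^2+\varepsilon_ez_e\big)\quad\text{subject to } h_W\ge0\text{ for marked }W.$$

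This problem has a solution, and the optimal $z$ is unique. Put $\pi_e=s_ez_e+\varepsilon_e$, and let $\pi(W)$ be the sum of $\pi_e$ along the path of $W$. The optimality conditions require $\pi(W)=0$ for unmarked pairs. For marked pairs they require $\pi(W)\ge0$ and $h_W\pi(W)=0$. Any two solutions satisfy

$$\sum_es_e(\Delta z_e)^2\le-\Delta\varepsilon^T\Delta z. \tag{4.1.1}$$

Index the exit roads by their destinations. For the original variables and rows, define

$$\xi_i=\pi_{i^+}-\pi_{i^-},\qquad\lambda_v=h_{W_1},\qquad g=M^T\lambda.$$

**Lemma 4.1.1.**

(a) Every solution of $\mathrm{QP}(\varepsilon)$ gives a complementary pair $(\xi,\lambda)$.

(b) For any vector $h$, let $\zeta$ be the largest $|z_e|$ on an auxiliary road. Then $z_{i^\pm}=\pm g_i+O(\zeta)$ for each original variable, and $\|h\|_\infty\le\|\lambda\|_\infty+O(\zeta)$.

(c) Every complementary pair arises from a solution, for some $\varepsilon$, that has $\zeta=0$, $\|z\|_\infty=O(\|\lambda\|_\infty)$ and $\|\pi\|_\infty=O(\|\xi\|_\infty)$.

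**Proof.** We first work in the system with duplicates.

(a) Access roads and chords cancel in the sum $\sum_q[\pi(W_q)-\pi(W'_q)]$, leaving $M_v\xi$. At a solution this sum equals $\pi(W_1)$.

(b) Chord $q$ carries $h_{W_q}+h_{W'_q}$, and access road $q+1$ carries $h_{W'_q}+h_{W_{q+1}}$. Going around the cycle gives

$$h_{W_q}=\lambda_v+O(\zeta),\qquad h_{W'_q}=-\lambda_v+O(\zeta).$$

Summing over the pairs that use an exit road proves the claim.

(c) Set $h_{W_q}=\lambda_v$, $h_{W'_q}=-\lambda_v$, $\pi_{i^+}=\xi_i$ and $\pi_{i^-}=0$. Set $\pi=0$ on the first chord of each row. The equations $\pi(W'_1)=\pi(W_2)=\dots=\pi(W'_r)=0$ then determine $\pi$ on the remaining roads of that row, one at a time. It follows that $\pi(W_1)=M_v\xi$. Take $\varepsilon_e=\pi_e-s_ez_e$.

It remains to remove the duplicates. A duplicate occurs in one row $v$, with some sign $\epsilon$, and in its own equation. Its exit roads are auxiliary, so the multiplier of that equation is $\epsilon\lambda_v+O(\zeta)$. Substitution gives (b) for the original matrix. For (c), give that equation the multiplier $\epsilon\lambda_v$. Part (a) carries over directly. □

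### 4.2. Construction of the planar network

Assume for now that in (3.1.1) the vectors $\ell_j$ and the numbers $1/(4a_j)$ are integral, and that $a_j\ne b_j$ for all $j$. Such pairs $(A,B)$ are dense. To see this, approximate the data of (3.1.1) by rationals. Then multiply each $\ell_j$ by a suitable integer, and divide $a_j$ and $b_j$ by its square.

Choose a small $\omega>0$ with $1/\omega$ integral, and then a large $n$. Put

$$\gamma=n^{-6},\qquad\rho=n^{-7},\qquad\sigma=n^{-8}.$$

From now on, $K$ and $O(\cdot)$ depend only on the data in (3.1.1). Constants $K_\omega$ may also depend on $\omega$. No constant depends on $n$.

**The linear system.** Take variables $X_1,\dots,X_k$ and $R_1,\dots,R_k$, and one cascade of depth $n$ for each $j$. We suppress the index $j$ on quantities belonging to a cascade. Add the coupling rows

$$\ell_j^TX-R_j-x_0=0\qquad(j\in J),$$

$$\ell_j^TX-R_j=0,\qquad\ell_j^TX-x_0=0\qquad(j\notin J).$$

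Let $\beta'_j$ be the multiplier of the coupling row containing $x_0$. Let $\alpha_j$ be that of the other row, with $\alpha_j=0$ for $j\in J$. The components of $g=M^T\lambda$ satisfy

$$g[X]=\sum_j(\alpha_j+\beta'_j)\ell_j,\qquad 
g[R_j]=\begin{cases}-\beta'_j,&j\in J,\\-\alpha_j,&j\notin J,\end{cases}\qquad g[x_0]=\beta-\beta'_j, \tag{4.2.1}$$

$$g[x_i]=-w_i,\qquad g[r_i]=\chi_i+\nu_i-4\chi_{i-1}\qquad(1\le i\le n). \tag{4.2.2}$$

**The network.** Assign $r_i$, $x_i$ and the rows of index $i$ in (3.2.1) to stage $i$. Assign $X$, $R$ and the coupling rows to stage 0. A duplicate and its equation belong to the stage of the row they serve.

Place the hubs of $H$ at the points $(q,q^2)$, $q=1,2,\dots$, in order of stage. Draw the chords as straight segments and insert a node at every crossing. Draw the origins and destinations outside the convex hull of the hubs.

Now take an *upper* and a *lower* copy of this plane graph, and identify corresponding origins and destinations. These nodes lie on the outer face, so the two copies can be drawn as mirror images. The resulting network is planar.

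Replace roads by links of slope one. An integer slope $s$ is produced by $s$ links in series, and the slope $\omega$ by $1/\omega$ links in parallel.

| Road | Upper slope | Lower slope |
|---|---|---|
| exit $X_i^+$ (*tolled*) | $1$ | $\omega$ |
| exits $X_i^-$ and $r_0^\pm$ (*soft*) | $\omega$ | $\omega$ |
| exits $R_j^\pm$ | $1/(4a_j)$ | $1/(4a_j)$ |
| other exits, access roads, and each piece of a chord (*stiff*) | $1/\omega$ | $1/\omega$ |

Toll $\tau_i$ is charged on the upper copy of $X_i^+$, which is a single link. Let $s_e$ be the sum of the slopes of the two copies of road $e$.

Each stage has boundedly many hubs, and each chord joins hubs of equal or adjacent stages. Hence each chord has boundedly many crossings. The network has at most $K_\omega n$ links, and $1/K_\omega\le s_e\le K_\omega$.

**The nominal solution.** Define

$$r_j^*=\begin{cases}4(1/b_j-1/a_j),&j\in J,\\ 4/(b_j-a_j),&j\notin J.\end{cases} \tag{4.2.3}$$

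In cascade $j$, take $r_i=4^{-i}r_j^*$, $x_i=\frac23r_i$ and $\chi_i=\mu_i=0$. Determine the $\nu_i$ backward from

$$2\nu_{i-1}+\nu_i=2+(n-i)\gamma.$$

Then $0\le\nu_i\le3/2$, and the corresponding inequalities are tight. Choose $X$ with $\ell_j^TX=\frac23r_j^*$, choose $R$ to satisfy the coupling rows, and set the coupling multipliers to zero. This is a complementary pair. Let $\varepsilon^*$ be the parameter supplied by Lemma 4.1.1(c).

**Lemma 4.2.1.** Suppose $\|\varepsilon-\varepsilon^*\|_\infty\le K_\omega\sigma$ and $n$ is large. At every solution of $\mathrm{QP}(\varepsilon)$, all cascades are regular, $|u-\frac23|\le\rho$, $|r_0-r_j^*|\le\rho$, and $\|h\|_\infty\le K$.

**Proof.** By (4.1.1) and Lemma 4.1.1(b), every component of $z$, $\pi$, $\xi$ and $g$ is within $K_\omega\sqrt n\,\sigma=o(\rho)$ of its nominal value. The nominal weights are $w_i=2+(n-i)\gamma$, so this proves everything except the bound on $h$.

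It also gives $\|g\|_\infty\le K$ and $\zeta\le1$. Equations (4.2.1) then bound the coupling multipliers. Backward induction in (4.2.2) gives first $\mu_i+\nu_i\le\|g\|_\infty$ and then $|\chi_i|\le\|g\|_\infty$. Apply Lemma 4.1.1(b). □

The next lemma identifies $\mathrm{QP}$ with the traffic equilibrium. The variables $h$ shift travelers from the lower copy to the upper one, and $\pi$ is the difference between the costs of the two copies.

**Lemma 4.2.2.** Give each link $a$ the cost $t_a+f_a$. There are nominal free-flow times and demands in $[1,n^K]$ with the following property. Fix any $t$ and $d$ within $\sigma$ of them in every coordinate. Then there is a vector $\varepsilon$, with $\|\varepsilon-\varepsilon^*\|_\infty\le K_\omega\sigma$, such that

$$\Phi_i(\tau)=\text{constant}-z_{X_i^+}\qquad(\tau\in\sigma Q),$$

where $z$ solves $\mathrm{QP}$ with each $\tau_i$ added to $\varepsilon_{X_i^+}$.

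**Proof.** See Appendix A. □

### 4.3. Finite response and derivative

Fix such $t$ and $d$. Consider $\tau,\tilde\tau\in\sigma Q$, and put $\delta=\|\Delta\tau\|$.

**Lemma 4.3.1.** In cascade $j$, the following equations hold up to errors $O(\sqrt\omega\,\delta)$:

$$\Delta w_i=0\qquad(1\le i\le n),$$

$$\Delta\beta=-\Delta G_j,\qquad r_j^*\Delta u=\Delta Y_j-\Delta G_j/a_j\qquad(j\in J),$$

$$\Delta\beta=a_j\Delta Y_j-\Delta G_j,\qquad r_j^*\Delta u=\Delta Y_j\qquad(j\notin J).$$

In particular, $\Delta u=O(\delta)$.

**Proof.** Write $\approx$ for equality up to $O(\sqrt\omega\,\delta)$. Since $\|\Delta\Phi\|\le\delta$, inequality (4.1.1) gives $\sum_es_e(\Delta z_e)^2\le\delta^2$. Thus $\Delta z_e\approx0$ on stiff roads, and $\Delta\pi_e\approx0$ on soft roads.

All auxiliary roads are stiff. Lemma 4.1.1(b), applied to $\Delta h$, and the table of slopes therefore give

$$\Delta g[x_i]\approx0\quad(0\le i\le n),\qquad\Delta r_0\approx0,\qquad\Delta g[R_j]\approx a_j\Delta R_j,$$

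$$\Delta g[X]\approx-\Delta\Phi,\qquad\Delta X\approx\Delta\tau-\Delta\Phi.$$

By (4.2.1) and (4.2.2),

$$\Delta w_i\approx0,\qquad\Delta\beta\approx\Delta\beta'_j,\qquad\Delta\alpha_j+\Delta\beta'_j\approx-\Delta G_j,\qquad\ell_j^T\Delta X\approx\Delta Y_j.$$

For $j\in J$, we obtain $\Delta\beta\approx-\Delta G_j$ and $\Delta R_j\approx\Delta G_j/a_j$. The coupling row then gives $\Delta x_0\approx\Delta Y_j-\Delta G_j/a_j$.

For $j\notin J$, the coupling rows give $\Delta x_0=\Delta R_j\approx\Delta Y_j$. Hence $\Delta\alpha_j\approx-a_j\Delta Y_j$, which gives the formula for $\Delta\beta$.

Finally, $\Delta x_0=\tilde r_0\Delta u+u\Delta r_0$. This shows first that $\Delta u=O(\delta)$. Since $|\tilde r_0-r_j^*|\le\rho\le\sqrt\omega$, it then shows that $\Delta x_0\approx r_j^*\Delta u$. □

Call $\tau$ *bad* if, in some cascade, $u$ lies within $n^{-4}2^{-l}$ of an odd multiple of $2^{-l}$, for some $l\ge1$ with $n^{-4}2^{-l}\ge2^{-n}$. Otherwise call $\tau$ *good*.

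**Lemma 4.3.2.** For small $\omega$, a uniform point of $\sigma Q$ is bad with probability $O(n^{-2})$.

**Proof.** See Appendix B. □

**Theorem 4.3.1.** Let $A$ and $B$ satisfy Assumption 2.2, and let $\eta>0$. There is a constant $K_0$ such that, for every integer $N\ge K_0$, there is a planar network with at most $K_0N$ links, $k$ tolled links, costs $t_a+f_a$, and nominal free-flow times and demands in $[2,N^{K_0}]$, with the following property. For **every** $t$ and $d$ within 1 of the nominal data in each coordinate:

(a) $\Phi$ has finite response $B$ with accuracy $\eta$.

(b) With probability at least $1-1/N$, the matrix $B$ predicts from $\tau$ down to scale $2^{-N}$ with accuracy $\eta$.

(c) With probability at least $p(A,B)-\eta$, we have $\|\nabla\Phi(\tau)-A\|\le\eta$.

**Proof.** By density and the continuity of $p$, it suffices to treat the pairs $(A,B)$ of Section 4.2. Use the network constructed there, with $n=2N$.

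Let $\tau\in\sigma Q$ be good and let $\tilde\tau\in\sigma Q$ be arbitrary. In any cascade, let $l$ be the integer of Lemma 3.2.1. If $l$ is finite, the interval between $u$ and $\tilde u$ contains an odd multiple of $2^{-l}$. Goodness implies $n^{-4}2^{-l}\le|\Delta u|+2^{-n}$. Lemma 3.2.1(a) and Lemma 4.3.1 therefore give, for large $n$,

$$\Delta\beta=-4\Delta u+O(\sqrt\omega\,\delta+2^{-n}).$$

Substitute the equations of Lemma 4.3.1 and the values (4.2.3). Whether or not $j\in J$, the result is

$$\Delta G_j=b_j\Delta Y_j+O(\sqrt\omega\,\delta+2^{-n}).$$

Consequently $\Delta\Phi=B\Delta\tau+O(\sqrt\omega\,\delta+2^{-n})$.

Now multiply all free-flow times, demands and tolls by $1/\sigma=n^8$. Equilibrium flows are multiplied by the same factor, and derivatives are unchanged. The toll cube becomes $Q$ and the tolerance becomes 1. From every good point,

$$\Delta\Phi=B\Delta\tau+O\big(\sqrt\omega\,\|\Delta\tau\|+n^82^{-n}\big). \tag{4.3.1}$$

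For small $\omega$ and large $N$, this and Lemma 4.3.2 prove (b). Applying (4.3.1) at a single good point proves (a), with accuracy $O(\sqrt\omega)$.

For (c), fix a cascade. If $u(\tau)$ is not a multiple of $2^{-n}$, then Lemma 3.2.1(b) gives $\Delta\beta=O(\sqrt\omega\,\delta)$ for all sufficiently close $\tilde\tau$. At almost every other $\tau$, the gradient of the Lipschitz function $u$ vanishes. By Lemma 4.3.1, almost every $\tau$ therefore satisfies, for each $j$, at least one of

$$\nabla G_j=a_j\nabla Y_j+O(\sqrt\omega),\qquad\nabla\Theta_j=O(\sqrt\omega). \tag{4.3.2}$$

Let $U$ be the set on which the first alternative holds for every $j$. On $U$ we have $\nabla\Phi=A+O(\sqrt\omega)$, and so $|\det\nabla\Theta|=|\det\Theta_A|+O(\sqrt\omega)$. Almost everywhere off $U$, one row of the bounded matrix $\nabla\Theta$ is $O(\sqrt\omega)$. Lemma 3.1.2 now gives

$$\Pr(U)\,|\det\Theta_A|=|\det\Theta_B|+O(\sqrt\omega).$$

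By (3.1.2), $\Pr(U)=p(A,B)+O(\sqrt\omega)$. Choosing $\omega$ small in terms of $\eta$ completes the proof. □

**Remarks.**

(i) Parts (a) and (c) show that $p(A,B)$ cannot be replaced by a smaller number in Theorem 3.1.1, for any $A$ and $B$ satisfying Assumption 2.2.

(ii) The cost Jacobian of these networks is the identity, and $\Phi$ is differentiable at the points counted in (c). The error therefore does not come from flat costs or from a base point placed on a kink.

(iii) The nominal data are polynomially large. Relative to them, the toll range and the tolerance are inverse polynomial. The scale $2^{-N}$ is exponentially smaller than both.

## 5. Examples

First take one toll, with $A=3/4$ and $B=1/2$. We may use $\ell_1=6$, $a_1=1/12$ and $b_1=1/36$. The coupling row is $6X-R-x_0=0$, and $r_1^*=96$. Formula (2.2) gives $p(A,B)=2/3$.

Up to the chosen accuracy, a toll increase of at least $2^{-N}$ from a good point reduces the flow $f_1$ on the tolled link by half the increase. By (4.3.2), the exact derivative of $f_1$ is near $-3/4$ on about two thirds of the interval, and near $0$ on the rest. It is almost never near $-1/2$.

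Suppose a planner minimizes $Z(\tau)=f_1(\tau)+\tau/4$. Its slope is near $-1/2$ or $1/4$ almost everywhere. Consider two consecutive intervals of length $2^{-N}$ in $Q$ that start at a good point. On each of them the average slope is near $-1/4$, so $Z$ both falls and rises. Hence $Z$ has a local minimum within $2^{1-N}$ of the good point, although it decreases at a steady rate across the whole toll range.

Next take two tolls, $s=1/801$, and

$$A=s\begin{pmatrix}2&-1\\-1&2\end{pmatrix},\qquad B=s\begin{pmatrix}4&1\\1&4\end{pmatrix}.$$

These matrices commute. Their eigenvalues are $(s,3s)$ and $(5s,3s)$, so

$$p(A,B)=\frac{1-5s}{1-s}=0.995.$$

Take $\eta$ small and $N$ large. At more than 99 percent of the base points, the derivative says that raising the first toll increases the flow on the second tolled link, at a rate near $s$. At those same points, every such increase of at least $2^{-N}$ within the cube decreases that flow, at a rate near $s$.

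## 6. Conclusions

For strongly monotone problems with a nearly linear toll response, and for symmetric matrices satisfying Assumption 2.2, formula (2.2) gives the largest limiting probability with which the derivative can report $A$ in place of $B$. Restricting the problem to planar traffic networks with unit slopes does not lower this probability. Nor does allowing inverse polynomial errors in the data, or requiring $B$ to be valid down to exponentially small changes. For separable costs, the average of many own-toll derivatives remains reliable.

We have not determined the corresponding bound for nonsymmetric matrices. It is also open which structural properties of real road networks exclude the behavior constructed here.

## Appendix A: Proof of Lemma 4.2.2

**Proof.** Let $K_1$ be the bound on $\|h\|_\infty$ in Lemma 4.2.1. Give every O-D pair the nominal demand $D=2K_1+4$. Put $h_W^0=0$ for marked pairs and $h^0_W=D/2$ for the others.

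Given a solution $h$ covered by that lemma, send $h^0_W+h_W$ along the upper copy of the path of $W$. Send the rest of $d_W$ along the lower copy. These flows are nonnegative. All of them are at least 1, except possibly the upper flows of marked pairs.

Links in series act as one link whose free-flow time is the sum of theirs. In a parallel bundle we use equal nominal times. Let $\bar t$ be the mean of the actual times, and let $x$ be the flow through the bundle. Putting $\omega x+\bar t-t_a$ on link $a$ gives every link the cost $\bar t+\omega x$. Bundles occur only at exits of $X$ and $r_0$, and each such exit carries an unmarked pair. Thus $x\ge1$, and these link flows are nonnegative once $2\sigma\le\omega$.

Each copy of a road therefore acts as one affine link. Write $s_e^\uparrow,s_e^\downarrow$ for the two slopes and $t_e^\uparrow,t_e^\downarrow$ for the two free-flow times. Apart from the toll, the upper cost minus the lower cost is $s_ez_e+\varepsilon_e$, where

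$$\varepsilon_e=t_e^\uparrow-t_e^\downarrow+\sum_{W\text{ using }e}\big(s_eh_W^0-s_e^\downarrow d_W\big).$$

Each road is used by boundedly many pairs. We can thus choose nominal link times in $[1,K_\omega]$ that give $\varepsilon=\varepsilon^*$. Errors of at most $\sigma$ in $t$ and $d$, and tolls in $\sigma Q$, change each $\varepsilon_e$ by at most $K_\omega\sigma$. Lemma 4.2.1 therefore applies. The optimality conditions of $\mathrm{QP}$ say that each pair uses only the cheapest among its two designated routes.

It remains to exclude routes that turn at a crossing. No route can pass through an origin or a destination, so every route stays in one copy. Such a route joins the same two hubs as the designated chord, but visits a node off the line of that chord.

The chord through $(q,q^2)$ and $(q',q'^2)$ has equation $y=(q+q')x-qq'$. All hubs and crossings consequently have rational coordinates of size $O(n^2)$, with denominators $O(n)$. A node off the line of a chord is at distance at least $n^{-K}$ from that line. A detour through it adds at least $n^{-K}$ to the Euclidean length, after enlarging $K$.

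In both copies, add $\Lambda$ times the Euclidean length to the free-flow time of every chord piece. This leaves $\varepsilon$ unchanged. The other costs are nonnegative, and they total at most $K_\omega$ on a designated route. If $\Lambda$ is a sufficiently large fixed power of $n$, every turning route costs more than both designated routes. The constructed flow is then a Wardrop equilibrium, and its link flows are the unique equilibrium link flows. □

## Appendix B: Proof of Lemma 4.3.2

**Proof.** Fix a cascade $j$, and suppose $\Delta\tau=s\ell_j$. Put $V=\Delta\tau-\Delta\Phi$. By (2.1),

$$\|V\|^2\le V^T\Delta\tau=s\,\Delta Y_j.$$

The $j$th coordinate of the identity $L^{-1}\Delta\tau=L^{-1}V+\Delta G$ gives $|s|\le K\|V\|+|\Delta G_j|$. Together these inequalities imply

$$\delta\le K\big(|\Delta Y_j|+|\Delta G_j|\big). \tag{B.1}$$

Let $c$ be an odd multiple of $2^{-l}$, where $n^{-4}2^{-l}\ge2^{-n}$. Let $I_c$ be the closed interval of radius $n^{-4}2^{-l}$ about $c$. It contains no multiple of $2^{1-l}$. If $u$ and $\tilde u$ both lie in $I_c$, then Lemmas 3.2.1(a) and 4.3.1 give

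$$|\Delta u|+|\Delta\beta|\le K\big(n^{-4}2^{-l}+\sqrt\omega\,\delta\big).$$

By Lemma 4.3.1, the same bound holds for $|\Delta Y_j|+|\Delta G_j|$. For small $\omega$, inequality (B.1) then gives $\delta\le Kn^{-4}2^{-l}$.

The set $\{\tau\in\sigma Q:u\in I_c\}$ thus meets every line parallel to $\ell_j$ in a set of at most this diameter. By Fubini's theorem,

$$\Pr\{u\in I_c\}\le Kn^{-4}2^{-l}/\sigma.$$

Only intervals that meet $[\frac23-\rho,\frac23+\rho]$ matter. Since $|c-\frac23|\ge2^{-l}/3$, such an interval has $2^{-l}\le4\rho$ and $|c-\frac23|\le2\rho$. There are at most $8\rho2^l$ of them for each $l$. Summing over at most $n$ values of $l$ and over the $k$ cascades bounds the probability of a bad point by

$$Kn\cdot n^{-4}\rho/\sigma=Kn^{-2}.\qquad\square$$
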